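\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\target}{\mathcal{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\T}{^\top}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp Error Bounds for Trained Binary-Tree Gaussian Processes\\
and Formal Verification from Trajectory Data}
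\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary-tree Gaussian process (BTGP) of precision $q$ turns observations of an unknown stochastic system into a model with $2^q$ states. Verifying the system through this model requires a bound on the regression error.
The bound of Sch\"on, Naseer, Wooding, and Soudjani (2024) multiplies the posterior standard deviation by a factor that can be of order $2^{q/2}$, treats the inputs and the kernel as fixed, and involves a dense Gram matrix. General bounds for dependent data have a factor of at least the same order.
In this paper, we reduce the factor to $\sqrt{2\log(2^q/\delta)}+o(1)$ at confidence $1-\delta$, as $q\to\infty$ with sample size $N$ satisfying $\log\log N=o(\sqrt q)$.
Our bound is explicit and holds at all sample sizes, for adaptively collected data, and after the weights, the bit order, and the noise parameter have been trained on the same data.
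Up to the additive $o(1)$, no smaller factor is valid even for fixed inputs and a fixed kernel.
The full bound, including the misspecification error, is computed in $O(q)$ operations per cell after $O(qN)$ preprocessing.
For Mat\'ern dynamics of smoothness below one it attains the minimax uniform rate from trajectory data.
We use it to obtain bounds on infinite-horizon reachability probabilities, together with an estimate of the gap between them.
\end{abstract}

\section{Introduction}
A safety guarantee derived from a learned model is only as good as the bound on the error of that model. \emph{Gaussian process} (GP) regression is often chosen for this purpose because such bounds are available for it. Their statistical part usually has the form of a \emph{multiplier} times the posterior standard deviation.

The \emph{binary-tree} (BT) \emph{kernel} of \citet{cohen2022} permits GP regression in nearly linear time and has a piecewise-constant posterior. \citet{schon2024} observed that the resulting \emph{binary-tree Gaussian process} (BTGP) can be converted directly into an \emph{interval Markov chain} (IMC). Their main result, Theorem~2 of that paper, bounds the error of the BTGP when the dynamics belong to the function space of a different kernel $k$.

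Three obstacles limit the use of that bound. First, its multiplier grows like the square root of the effective dimension of the model, which can be as large as the number $2^q$ of cells. Second, this multiplier is justified only when the inputs and the kernel are independent of the noise. That excludes trajectories, where the noise of one step determines the next input. It also excludes the training procedure of \citet{cohen2022}, which fits the weights and the bit order to the data. Third, the bound needs the $N\times N$ Gram matrix of $k$, and \citet{schon2024} ask whether this can be avoided.

In this paper, we remove all three obstacles. The argument rests on the shape of the posterior covariance of a BTGP. Each of its superlevel sets is a cell of the tree with some smaller cells cut out, and the average number of cells cut out is at most one. Sets this simple have small noise sums, however they are selected. Our contributions are as follows.
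\begin{itemize}
\item We prove this description of the posterior covariance for all data sets and all weights (Theorem~\ref{thm:level}).
\item We derive an error bound with a multiplier of order $\sqrt q$ that holds for adaptive data, simultaneously over all sample sizes and all trained models, and needs no Gram matrix of $k$ (Theorem~\ref{thm:main}).
\item We show that the multiplier is optimal up to an additive $o(1)$ (Proposition~\ref{prop:sharp}), and that the complete bound has the minimax rate for rough Mat\'ern dynamics observed along a trajectory (Theorem~\ref{thm:rate}).
\item We transfer these guarantees to reachability probabilities (Theorem~\ref{thm:sat}).
\end{itemize}

\noindent\textbf{Related work:}
For inputs and kernels that do not depend on the noise, the noise in a GP prediction is a fixed linear combination of independent variables. Logarithmic multipliers then follow from scalar tail bounds; see \citet{vakili2021simple}, \citet{reed2025}, and the uniform bounds of \citet{teutsch2026}, who treat the inputs as deterministic. We claim no improvement over such bounds in that setting.

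For adaptive inputs and a fixed kernel, the standard bounds are self-normalized \citep{abbasi2013,chowdhury2017,fiedler2021,whitehouse2023}. Their multiplier is the square root of a log-determinant, the information gain. \citet{vakili2021open} asked whether a polylogarithmic multiplier is possible. In the worst case over kernels it is not, as shown by \citet{lattimore2023} in continuous time and by \citet{hu2026} in discrete time. The information gain can be kept small by changing the estimator and fitting separate GPs on subdomains \citep{janz2020,maran2026}. We show that for BT kernels the unmodified posterior mean already admits a multiplier that is logarithmic in the dimension of the model.

Unknown hyperparameters are treated under a Bayesian hyperprior by \citet{capone2022}, and by screening a declared set of candidates by \citet{tavory2026}. \citet{wager2015} prove concentration of leaf averages uniformly over regression trees for independent data. A BTGP differs from a regression tree in that each prediction combines many leaves, with coefficients that depend nonlinearly on the sample counts. Interval abstractions built from GP error bounds go back to \citet{jackson2020}.

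Our proofs use several known ideas. Nonnegativity of the regression coefficients is a classical feature of ultrametric matrices \citep{martinez1994}, and the tree recursion that computes them is of the type used in multiscale filtering \citep{chou1994}. Describing a hypothesis by the few times at which an online rule changes its state is due to \citet{bendavid2009}. Chaining over such rules is developed by \citet{rakhlin2015} and \citet{alon2021}. The geometric grid of sample sizes is standard for confidence sequences \citep{howard2021}.

\smallskip
Sec.~\ref{sec:prelim} states the problem. Sec.~\ref{sec:id} contains the structural result, the error bound, and its optimality. Sec.~\ref{sec:verif} treats verification, and Sec.~\ref{sec:case} compares the multipliers on an example. All proofs are in the appendix.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
We write $\B:=\{0,1\}$ and $\1(\cdot)$ for the indicator. Logarithms without a subscript are natural. For binary strings, $|u|$ is the length of $u$, $u^-$ is $u$ without its last bit, and $u\preceq s$ means that $u$ is a prefix of $s$. The prefix of $s$ of length $i$ is $s_i$, so $s_0=\emptyset$. The upper tail function of the standard normal law is $Q$.

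\smallskip
\noindent\textbf{Dynamical systems:}
On a bounded Borel set $\X\subset\R^n$ we consider
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t)+v_t,\qquad v_t\sim\mathcal N(\cdot\,|\,0,\sigma_v^2I_n)\ \text{ i.i.d.},
\end{equation}
where $f:\X\to\X$ is unknown and measurable, and $\sigma_v>0$ is known.

\begin{assumption}\label{asm:rkhs}
Each coordinate $f_d$ belongs to the reproducing kernel Hilbert space (RKHS) $\Hk$ of a known kernel $k$ with $k(x,x)\le c^2$, and $\|f_d\|_{\Hk}\le B$.
\end{assumption}

\noindent\textbf{Data:}
We observe pairs $(x_t,y_t)$, $t\ge1$, with $x_t\in\X$ and $y_t=f(x_t)+v_t$.

\begin{assumption}\label{asm:data}
There is a filtration $(\cF_t)_{t\ge0}$ such that $x_t$ is $\cF_{t-1}$-measurable, $v_t$ is $\cF_t$-measurable, and $\E[e^{\theta v_{t,d}}\mid\cF_{t-1}]\le e^{\theta^2\sigma_v^2/2}$ for all $t$, $d$, and $\theta\in\R$.
\end{assumption}

This covers fixed inputs, active sampling, and trajectories of \eqref{eq:system} that are restarted when they leave $\X$.

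\smallskip
\noindent\textbf{Trees:}
A \emph{tree of precision $q\ge1$} assigns a nonempty Borel \emph{cell} $\Xi(u)$ to every binary string $u$ with $|u|\le q$. We require that $\Xi(\emptyset)=\X$ and that $\Xi(u0),\Xi(u1)$ partition $\Xi(u)$ for $|u|<q$. The strings in $\B^q$ are the \emph{leaves}, and $\Psi(x)$ is the leaf whose cell contains $x$. We put $N_u:=|\{t\le N:x_t\in\Xi(u)\}|$.

To allow the tree to be learned, we fix in advance a finite family $\cC$ of Borel subsets of $\X$. A tree is \emph{admissible} if all its cells other than the root belong to $\cC$. Let $D$ be the largest number of members of $\cC$ that share a point. Two choices are of main interest.
\begin{itemize}
\item[(T1)] For one fixed tree of precision $q$, we have $|\cC|=2^{q+1}-2$ and $D=q$.
\item[(T2)] For a box $\X$, let $\cC$ consist of all boxes obtained by at most $q$ halvings along coordinate axes. Then every bit order and every precision up to $q$ is admissible. Counting the halvings per coordinate gives $D\le(q+1)^n$ and $|\cC|\le2^q(q+1)^n$.
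\end{itemize}

\noindent\textbf{Reachability specifications:}
For a target $\target\subset\X$, let $P_\target(x)$ be the probability that \eqref{eq:system}, started at $x$, enters $\target$ before it leaves $\X$.

\begin{problem}
Under Assumptions~\ref{asm:rkhs} and~\ref{asm:data}, bound the error of a BTGP whose sample size and hyperparameters are chosen after seeing the data, and deduce bounds on $P_\target$ that hold with confidence $1-\delta$.
\end{problem}

\section{System Identification Using Trained BTGPs}\label{sec:id}
We first recall the regression formulas. We then describe the posterior covariance of a BTGP and use this description to bound the error.

\subsection{Gaussian Process Regression}
Given a kernel $\hat k$ and a noise parameter $\lambda>0$, put $\hat K_N:=[\hat k(x_t,x_{t'})]_{t,t'=1}^N$ and $\hat k_N(x):=[\hat k(x_t,x)]_{t=1}^N$. The regression coefficients, the posterior mean, and the posterior variance are
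\begin{equation}\label{eq:posterior}
\begin{gathered}
\alpha(x):=(\hat K_N+\lambda I_N)^{-1}\hat k_N(x),\\
\hat\mu_{N,d}(x):=\sum_{t=1}^N\alpha_t(x)y_{t,d},\qquad
\hat\sigma_N^2(x):=\hat k(x,x)-\alpha(x)\T\hat k_N(x).
\end{gathered}
\end{equation}
The usual choice is $\lambda=\sigma_v^2$. Minimizing a quadratic function shows that
\begin{equation}\label{eq:variational}
\hat\sigma_N^2(x)=\min_{\gamma\in\R^N}\Big\|\hat k(\cdot,x)-\sum_t\gamma_t\hat k(\cdot,x_t)\Big\|_{\mathcal H_{\hat k}}^2+\lambda\|\gamma\|^2,
\end{equation}
with the minimum attained at $\gamma=\alpha(x)$.

\subsection{Binary-Tree Gaussian Processes}
\begin{definition}[BT kernel and model]\label{def:bt}
A \emph{BT kernel} on a tree of precision $q$ is a kernel
\[
\hat k(x,x')=\sum_{1\le|u|\le q}w_u\,\1(x\in\Xi(u))\,\1(x'\in\Xi(u)),\qquad w_u\ge0,
\]
whose diagonal $\hat k(x,x)$ is a positive constant. A \emph{model} consists of an admissible tree, a BT kernel on it, and a value $\lambda>0$.
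\end{definition}

The kernel of \citet{cohen2022} and \citet{schon2024} is the case of \emph{level weights} $w_u=w_{|u|}$, for which the diagonal is automatically constant. The quantities in \eqref{eq:posterior} depend on $x$ only through $s=\Psi(x)$, and we write them as functions of $s$.

For a fixed leaf $s$, define
\begin{equation}\label{eq:a}
a_i:=1-\sum_{t:\,x_t\in\Xi(s_i)}\alpha_t(s)\quad(1\le i\le q),\qquad a_0:=0,\qquad a_{q+1}:=1.
\end{equation}
To compute these numbers, set $J_u:=N_u/\lambda$ at the leaves and, moving towards the root,
\begin{equation}\label{eq:up}
\rho_u:=\frac1{1+w_uJ_u},\qquad J_u:=\rho_{u0}J_{u0}+\rho_{u1}J_{u1}\quad(|u|<q).
\end{equation}

\begin{theorem}[Level sets of the posterior covariance]\label{thm:level}
Fix a model, inputs $x_1,\dots,x_N$, and a leaf $s$. Let $p(x):=\hat k(s,x)-\alpha(s)\T\hat k_N(x)$ be the posterior covariance between $s$ and $x$.
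\begin{enumerate}
\item[(a)] We have $0\le p\le\hat\sigma_N^2(s)$, $\alpha_t(s)=p(x_t)/\lambda$, and $\sum_t\alpha_t(s)=1-a_1\le1$.
\item[(b)] We have $a_0\le a_1\le\dots\le a_{q+1}$. With $\pi_i:=\prod_{l=i+1}^q\rho_{s_l}$,
\begin{equation}\label{eq:down}
a_i=\rho_{s_i}\Big(\pi_i-J_{s_i}\sum_{l=1}^{i-1}w_{s_l}a_l\Big)\quad(1\le i\le q),\qquad
\hat\sigma_N^2(s)=\sum_{i=1}^qw_{s_i}a_i.
\end{equation}
\item[(c)] For $0\le z<\hat\sigma_N^2(s)$, the set $\{x:p(x)>z\}$ is obtained from one of the cells $\Xi(s_1),\dots,\Xi(s_q)$ by removing $K_z\ge0$ pairwise disjoint cells contained in it, where
\begin{equation}\label{eq:holes}
\int_0^{\hat\sigma_N^2(s)}K_z\,dz\le\hat\sigma_N^2(s).
\end{equation}
\end{enumerate}
\end{theorem}

We call the removed cells \emph{holes}. A single level set may have exponentially many holes. By \eqref{eq:holes}, this can happen only for a correspondingly short range of levels.

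\subsection{Statistical Error Bound}
Put $\omega(\emptyset):=Bc$ and, for $u\ne\emptyset$,
\[
\omega(u):=B\sup_{x,x'\in\Xi(u)}\big(k(x,x)-2k(x,x')+k(x',x')\big)^{1/2}.
\]
For a kernel that is a continuous decreasing function of distance, $\omega(u)$ is an explicit function of the diameter of $\Xi(u)$. The following is our main result.

\begin{theorem}[Uniform piecewise-constant error bound]\label{thm:main}
Let Assumptions~\ref{asm:rkhs} and~\ref{asm:data} hold. Fix $\delta\in(0,1)$, $\eta\in(0,1]$, and a nonempty set $\X_0\subset\X$. Let $M$ be the number of members of $\cC$ that meet $\X_0$, and put
\begin{equation}\label{eq:beta}
\beta_N:=\left(2(1+\eta)^3\log\frac{1400\,nMD\,(3+\log_{1+\eta}N)^2}{\eta^2\delta}\right)^{1/2}.
\end{equation}
There is an event of probability at least $1-\delta$ on which, for all $N\ge1$, all models, all $d\in\{1,\dots,n\}$, and all $x\in\X_0$, the leaf $s=\Psi(x)$ satisfies
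\[
|\hat\mu_{N,d}(s)-f_d(x)|\le\varepsilon(s):=\varepsilon_1(s)+\varepsilon_2(s),
\]
where
\[
\varepsilon_1(s):=\beta_N\frac{\sigma_v}{\sqrt\lambda}\,\hat\sigma_N(s),\qquad
\varepsilon_2(s):=\sum_{i=0}^q(a_{i+1}-a_i)\,\omega(s_i).
\]
On the same event, $\varepsilon_2(s)$ may be replaced by the worst-case bias
\[
b(s):=B\sup_{x\in\Xi(s)}\Big\|\sum_t\alpha_t(s)k(\cdot,x_t)-k(\cdot,x)\Big\|_{\Hk}\le\varepsilon_2(s).
\]
\end{theorem}

Since one event serves all models, the user may maximize the marginal likelihood or minimize $\varepsilon$ itself, use different weights in each output dimension, and stop sampling when the bound is small enough.

\begin{remark}[Size of the multiplier]\label{rem:size}
Take $\X_0=\X$, fix $n$, and consider (T1) or (T2). Let $L:=\log(2^q/\delta)\ge2$, $N\ge3$, and $\eta=1/L$. The logarithm in \eqref{eq:beta} is $L+O(\log L+\log\log N)$, and $(1+\eta)^3\le1+7/L$. Hence
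\begin{equation}\label{eq:asymp}
\beta_N=\sqrt{2\log(2^q/\delta)}+O\Big(\frac{\log L+\log\log N}{\sqrt L}\Big).
\end{equation}
If $\X_0$ is a single point, then $M\le D$, and $\eta=1$ gives
\begin{equation}\label{eq:pointwise}
\beta_N=O\Big(\sqrt{\log(2q/\delta)+\log\log N}\Big).
\end{equation}
\end{remark}

\begin{remark}[Computation]
Since $J_u=0$ on cells without data, the counts and the recursion \eqref{eq:up} take $O(qN)$ operations. Given the numbers $\omega(u)$, formula \eqref{eq:down} then yields $\varepsilon(s)$ in $O(q)$ operations per leaf. No Gram matrix is formed, which answers the question of \citet{schon2024} mentioned in the introduction.
\end{remark}

\begin{remark}[Comparison with earlier bounds]\label{rem:compare}
Let $\lambda=\sigma_v^2$, $\ell:=\log(1/\delta)$, and $\Sigma:=\hat K_N(\hat K_N+\lambda I_N)^{-1}$. For one output dimension, the noise term of \citet[Theorem~2]{schon2024} is
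\begin{equation}\label{eq:old}
\min\Big\{\sigma_v\|\alpha(s)\|\sqrt{N+2\sqrt{N\ell}+2\ell},\ \
\hat\sigma_N(s)\sqrt{\tr\Sigma+2\sqrt{\ell\tr\Sigma^2}+2\ell\|\Sigma\|}\Big\}.
\end{equation}
We have restored a factor $\sigma_v$, which is needed when the noise variance is not one. The first entry is at least $\sigma_v\sum_t\alpha_t(s)$, so it does not vanish as data accumulate in the cell. The second has multiplier at least $\sqrt{\tr\Sigma}$, which can approach $2^{q/2}$. For a fixed model and adaptive data, the self-normalized multiplier \citep{abbasi2013} is
\begin{equation}\label{eq:selfnorm}
\sqrt{\log\det(I_N+\hat K_N/\lambda)+2\ell}\ \ge\ \sqrt{\tr\Sigma}.
\end{equation}
These bounds can be smaller than $\varepsilon_1$ when $\tr\Sigma$ is below $\beta_N^2$. The other two terms of \citet{schon2024} bound $b(s)$ by the triangle inequality, once the supremum defining their $k^+$ is read as an infimum. They can therefore be combined with our $\varepsilon_1$ whenever the Gram matrix of $k$ is affordable. In the well-specified case $k=\hat k$, \eqref{eq:variational} gives $b(s)\le B\hat\sigma_N(s)$.
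\end{remark}

\subsection{Optimality of the Error Bound}
For $f=0$ and $B=0$, Theorem~\ref{thm:main} says that the normalized error
\[
R_N(s):=\frac{\sqrt\lambda\,|\hat\mu_{N,1}(s)|}{\sigma_v\hat\sigma_N(s)}
\]
is at most $\beta_N$. The next result gives lower bounds on this quantity.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $f=0$, let the noise be as in \eqref{eq:system}, and fix a tree of precision $q$ and a leaf $s$.
\begin{enumerate}
\item[(a)] Let $\delta\le1/2$ and $N\ge2^q$. There are deterministic inputs and fixed level weights such that, if $\P(\max_{s'}R_N(s')\le\beta)\ge1-\delta$ for each fixed $\lambda>0$, then
\[
\beta\ge Q^{-1}(2^{-q}\delta)=\sqrt{2\log(2^q/\delta)}-o(1)\qquad(2^q/\delta\to\infty).
\]
\item[(b)] For $q=2^N$, there are adaptive inputs and data-dependent level weights such that $R_N(s)\ge\frac13\sqrt{\log_2q}$ with probability tending to one as $q\to\infty$.
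\item[(c)] There are deterministic inputs and a fixed model with $\limsup_NR_N(s)/\sqrt{2\log\log N}=1$ almost surely.
\item[(d)] If the constant diagonal is dropped from Definition~\ref{def:bt}, there are a fixed model and adaptive inputs, with a stopping time $N$, such that $R_N(s)\ge2^{q/2}/20$ with probability tending to one as $q\to\infty$.
\end{enumerate}
\end{proposition}

By (a) and \eqref{eq:asymp}, adaptive sampling and training together increase the best worst-case multiplier by only $o(1)$ when $\log\log N=o(\sqrt L)$. Parts (b) and (c) show that the dependence on $q$ and on $N$ in \eqref{eq:pointwise} is necessary. Part (d), in the spirit of \citet{lattimore2023}, shows that a tree structure alone does not suffice.

We next show that the inexpensive bias bound $\varepsilon_2$ is accurate enough to give optimal rates.

\begin{corollary}[Local rate]\label{cor:local}
Suppose that $\omega(u)\le G2^{-\kappa|u|}$ for all $u$, with $G>0$ and $\kappa\in(0,1]$. Choose level weights $w_i=G^24^{-\kappa i}$ and $\lambda=\sigma_v^2\beta_N^2$. Then, for all inputs and every leaf $s$,
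\[
\varepsilon(s)\le5\hat\sigma_N(s)+G2^{-\kappa q}
\le\min_{1\le i\le q}\Big\{C_\kappa G2^{-\kappa i}+\frac{5\sigma_v\beta_N}{\sqrt{N_{s_i}}}\Big\},
\]
where $C_\kappa:=1+5\sqrt{2/(4^\kappa-1)}$ and $1/0:=\infty$.
\end{corollary}

One model thus finds, at each leaf, the resolution suited to the amount of data nearby. An unnecessarily large precision costs only through $\beta_N$.

\begin{theorem}[Minimax rate from a trajectory]\label{thm:rate}
Let $\X=[0,1]^n$, let $k$ be a Mat\'ern kernel of smoothness $\nu\in(0,1)$, and let $B$ exceed the $\Hk$-norm of the constant $1/2$. Let $\mathbb F$ be the set of $f:\X\to\X$ that satisfy Assumption~\ref{asm:rkhs}. The data come from \eqref{eq:system}: $x_1$ is uniform on $\X$, and $x_{t+1}$ equals $y_t$ if $y_t\in\X$ and is a fresh uniform point otherwise. Fix $\delta$ and put $r_N:=(\log N/N)^{\nu/(2\nu+n)}$. There are $C_1,C_2>0$, independent of $N$, with the following properties.
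\begin{enumerate}
\item[(a)] Take the tree that halves the coordinates cyclically, with $q=\lceil\log_2N\rceil$. Corollary~\ref{cor:local} applies with $\kappa=\nu/n$. With \emph{(T1)}, $\X_0=\X$, and $\eta=1$, its model satisfies
\[
\sup_{f\in\mathbb F}\P_f\big(\max_s\varepsilon(s)>C_1r_N\big)\to0.
\]
\item[(b)] For all large $N$, every estimator $\tilde f$ satisfies $\sup_{f\in\mathbb F}\P_f(\|\tilde f_1-f_1\|_\infty\ge C_2r_N)\ge1/2$.
\end{enumerate}
\end{theorem}

The rate $r_N$ is the classical one for independent data, and (b) follows the usual testing argument \citep{tsybakov2009}. The point of the theorem is that the computable bound $\varepsilon$ attains it. For the squared-exponential kernel, Corollary~\ref{cor:local} applies with $\kappa=1/n$ and the same proof gives $(\log N/N)^{1/(n+2)}$. We do not claim minimax optimality for such smooth kernels.

\section{Verification Approach}\label{sec:verif}
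We follow the abstraction of \citet{schon2024}. One change is needed for soundness: the transition probabilities use the variance $\sigma_v^2$ of the process noise in place of the posterior variance, since $\varepsilon$ already accounts for the uncertainty about $f$. We assume that $\target$ is a union of leaf cells.

\subsection{Computing the Abstract IMC}
The states of the IMC are the leaves and a state $\bot$ with $\Xi(\bot):=\R^n\setminus\X$. We set $\Psi:=\bot$ outside $\X$. The target leaves and $\bot$ are absorbing. For any other leaf $s$, let $E(s):=\hat\mu_N(s)+[-\varepsilon(s),\varepsilon(s)]^n$ and
\[
\underline{\mathbf t}(s'|s):=\min_{\mu\in E(s)}\mathcal N(\Xi(s')\,|\,\mu,\sigma_v^2I_n),\qquad
\bar{\mathbf t}(s'|s):=\max_{\mu\in E(s)}\mathcal N(\Xi(s')\,|\,\mu,\sigma_v^2I_n).
\]
Let $\Delta(s)$ be the set of probability vectors lying between these bounds.

\subsection{Bounding the Satisfaction Probability}
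Let $V_{\min}$ and $V_{\max}$ equal $1$ on the target leaves and $0$ at $\bot$, and let them solve
\[
V_{\min}(s)=\min_{\mathbf t\in\Delta(s)}\sum_{s'}\mathbf t(s')V_{\min}(s'),\qquad
V_{\max}(s)=\max_{\mathbf t\in\Delta(s)}\sum_{s'}\mathbf t(s')V_{\max}(s')
\]
at the other leaves. As $\X$ is bounded, $\underline{\mathbf t}(\bot|s)>0$, so both right-hand sides are contractions. The solutions are therefore unique and take values in $[0,1]$. They can be computed by interval iteration \citep{haddad2018}.

\begin{theorem}[Certified satisfaction probability]\label{thm:sat}
On the event of Theorem~\ref{thm:main} with $\X_0=\X$, for all $N$, all models, all targets that are unions of leaf cells, and all $x\in\X$,
\begin{gather*}
V_{\min}(\Psi(x))\le P_\target(x)\le V_{\max}(\Psi(x)),\\
V_{\max}(\Psi(x))-V_{\min}(\Psi(x))\le\frac{2n}{\sigma_v}\,\E_x\sum_{t=0}^{T-1}\varepsilon(\Psi(\xi_t)).
\end{gather*}
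Here the data are held fixed, $(\xi_t)$ is a new run of \eqref{eq:system} from $\xi_0=x$, and $T$ is the first time at which it is in $\target$ or outside $\X$.
\end{theorem}

The probability of leaving $\X$ in one step has a positive lower bound depending only on $\X$ and $\sigma_v$, so $\E_xT$ is bounded. In the setting of Theorem~\ref{thm:rate}, the certified interval therefore has width $O(r_N)$ for all initial states, with probability tending to one.

\section{Case Study}\label{sec:case}
We evaluate the multipliers at the problem size used by \citet{schon2024}: $n=2$, $q=12$, $\delta=0.2$, and $\lambda=\sigma_v^2=10$. To have closed forms, we put unit weight on the last level, zero weight elsewhere, and $m$ samples in each leaf. Then $\Sigma$ has $4096$ nonzero eigenvalues, all equal to $m/(m+10)$.

The table gives the noise term divided by $\hat\sigma_N(s)$, with joint confidence $0.8$ over both output dimensions. Theorem~\ref{thm:main} is used with (T1) and $\eta=0.05$. The last row is the Gaussian union bound $\sigma_v\|\alpha(s)\|\sqrt{2\log(2n2^q/\delta)}$. All entries are evaluations of formulas, not simulations.

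\begin{center}
\begin{tabular}{lccccc}
\hline
Bound & Adaptive data & Trained model & $m=1$ & $m=16$ & $m=256$\\
\hline
Sch\"on et al.\ \eqref{eq:old} & no & no & 19.8 & 51.4 & 64.3\\
Self-normalized \eqref{eq:selfnorm} & yes & no & 19.9 & 62.6 & 115.9\\
Theorem~\ref{thm:main} & yes & yes & 9.3 & 9.4 & 9.4\\
Gaussian union bound & no & no & 1.4 & 3.7 & 4.7\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:main} improves on the first two bounds by factors between two and about twelve. Its row stays the same for any other weights and any other placement of the samples. The union bound remains preferable when both the inputs and the model are fixed in advance.

\section{Conclusion}
We showed that the error of a BTGP can be certified from dependent data, and after training, with asymptotically the same multiplier as for fixed inputs and a fixed kernel. The bound is computed in time linear in the sample size and yields convergent bounds on reachability probabilities. It still requires a known RKHS norm bound, and its bias term does not exploit smoothness beyond Lipschitz continuity. We have not determined the optimal rate for the reachability probability itself.

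\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori(2013)]{abbasi2013}
Y.~Abbasi-Yadkori (2013). \emph{Online Learning for Linearly Parametrized Control Problems}. PhD thesis, University of Alberta.

\bibitem[Alon et~al.(2021)]{alon2021}
N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev (2021). Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}.

\bibitem[Ben-David et~al.(2009)]{bendavid2009}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz (2009). Agnostic online learning. \emph{COLT}.

\bibitem[Capone et~al.(2022)]{capone2022}
A.~Capone, A.~Lederer, and S.~Hirche (2022). Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications. \emph{ICML}.

\bibitem[Chou et~al.(1994)]{chou1994}
K.~C. Chou, A.~S. Willsky, and A.~Benveniste (1994). Multiscale recursive estimation, data fusion, and regularization. \emph{IEEE Trans. Automat. Control}, 39.

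\bibitem[Chowdhury and Gopalan(2017)]{chowdhury2017}
S.~R. Chowdhury and A.~Gopalan (2017). On kernelized multi-armed bandits. \emph{ICML}.

\bibitem[Cohen et~al.(2022)]{cohen2022}
M.~K. Cohen, S.~Daulton, and M.~A. Osborne (2022). Log-linear-time Gaussian processes using binary tree kernels. \emph{NeurIPS}. arXiv:2210.01633.

\bibitem[Fiedler et~al.(2021)]{fiedler2021}
C.~Fiedler, C.~W. Scherer, and S.~Trimpe (2021). Practical and rigorous uncertainty bounds for Gaussian process regression. \emph{AAAI}.

\bibitem[Haddad and Monmege(2018)]{haddad2018}
S.~Haddad and B.~Monmege (2018). Interval iteration algorithm for MDPs and IMDPs. \emph{Theoret. Comput. Sci.}, 735.

\bibitem[Howard et~al.(2021)]{howard2021}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49.

\bibitem[Hu and Simchi-Levi(2026)]{hu2026}
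H.~Hu and D.~Simchi-Levi (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

\bibitem[Jackson et~al.(2020)]{jackson2020}
J.~Jackson, L.~Laurenti, E.~Frew, and M.~Lahijanian (2020). Safety verification of unknown dynamical systems via Gaussian process regression. \emph{IEEE CDC}.

\bibitem[Janz et~al.(2020)]{janz2020}
D.~Janz, D.~Burt, and J.~Gonz\'alez (2020). Bandit optimisation of functions in the Mat\'ern kernel RKHS. \emph{AISTATS}.

\bibitem[Lattimore(2023)]{lattimore2023}
T.~Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}.

\bibitem[Maran and Szepesv\'ari(2026)]{maran2026}
D.~Maran and C.~Szepesv\'ari (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

\bibitem[Mart\'inez et~al.(1994)]{martinez1994}
S.~Mart\'inez, G.~Michon, and J.~San Mart\'in (1994). Inverse of strictly ultrametric matrices are of Stieltjes type. \emph{SIAM J. Matrix Anal. Appl.}, 15.

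\bibitem[Rakhlin et~al.(2015)]{rakhlin2015}
A.~Rakhlin, K.~Sridharan, and A.~Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields}, 161.

\bibitem[Reed et~al.(2025)]{reed2025}
R.~Reed, L.~Laurenti, and M.~Lahijanian (2025). Error bounds for Gaussian process regression under bounded support noise with applications to safety certification. \emph{AAAI}. arXiv:2408.09033.

\bibitem[Sch\"on et~al.(2024)]{schon2024}
O.~Sch\"on, S.~Naseer, B.~Wooding, and S.~Soudjani (2024). Data-driven abstractions via binary-tree Gaussian processes for formal verification. arXiv:2407.21029.

\bibitem[Tavory and Cohen(2026)]{tavory2026}
A.~Tavory and N.~Cohen (2026). Prequential e-values for selected-GP near-optimality certificates. arXiv:2609.39123.

\bibitem[Teutsch et~al.(2026)]{teutsch2026}
J.~Teutsch, O.~Molodchyk, M.~Leibold, T.~Faulwasser, and A.~Lederer (2026). On uniform error bounds for kernel regression under non-Gaussian noise. arXiv:2605.09757.

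\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vakili et~al.(2021a)]{vakili2021simple}
S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.~Shiu (2021a). Optimal order simple regret for Gaussian process bandits. \emph{NeurIPS}.

\bibitem[Vakili et~al.(2021b)]{vakili2021open}
S.~Vakili, J.~Scarlett, and T.~Javidi (2021b). Open problem: Tight online confidence intervals for RKHS elements. \emph{COLT}.

\bibitem[Wager and Walther(2015)]{wager2015}
S.~Wager and G.~Walther (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

\bibitem[Wendland(2005)]{wendland2005}
H.~Wendland (2005). \emph{Scattered Data Approximation}. Cambridge University Press.

\bibitem[Whitehouse et~al.(2023)]{whitehouse2023}
J.~Whitehouse, Z.~S. Wu, and A.~Ramdas (2023). On the sublinear regret of GP-UCB. \emph{NeurIPS}.

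\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:level}}
Abbreviate $\alpha_t:=\alpha_t(s)$. For each node $u$, put
\[
\alpha[u]:=\sum_{t:\,x_t\in\Xi(u)}\alpha_t,\qquad
p_u:=\sum_{\emptyset\ne u'\preceq u}w_{u'}\big(\1(u'\preceq s)-\alpha[u']\big).
\]
Expanding the kernel gives $p(x)=p_{\Psi(x)}$. In particular, $\hat\sigma_N^2(s)=p_s$ and $p_{s_i}=\sum_{l=1}^iw_{s_l}a_l$. Row $t$ of the equation $(\hat K_N+\lambda I_N)\alpha=\hat k_N(s)$ reads $\lambda\alpha_t=p(x_t)$. Hence $\alpha[u]=J_up_u$ at every leaf. We call $u$ an \emph{off-path} node if $u\not\preceq s$.

\smallskip
\noindent\emph{Off-path nodes.} We claim that every off-path node satisfies
\begin{equation}\label{eq:off}
\alpha[u]=J_up_u,\qquad p_u=\rho_up_{u^-}.
\end{equation}
Since $p_u=p_{u^-}-w_u\alpha[u]$, the first identity at $u$ implies the second. If both hold at the children of $u$, then $\alpha[u]=(\rho_{u0}J_{u0}+\rho_{u1}J_{u1})p_u=J_up_u$. The claim follows by induction from the leaves.

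\smallskip
\noindent\emph{The path to $s$.} We show by downward induction that $a_i=\pi_i-J_{s_i}p_{s_i}$ for $i=q,\dots,1$. For $i=q$ this is the identity at the leaf. If it holds for $i$, substituting $p_{s_i}=p_{s_{i-1}}+w_{s_i}a_i$ gives
\[
a_i=\rho_{s_i}(\pi_i-J_{s_i}p_{s_{i-1}}),
\]
which is \eqref{eq:down}. For $i\ge2$, let $u$ be the sibling of $s_i$. By \eqref{eq:off},
\begin{equation}\label{eq:incr}
a_i-a_{i-1}=\alpha[u]=\rho_uJ_up_{s_{i-1}}.
\end{equation}
The last two displays give $a_{i-1}=\pi_{i-1}-J_{s_{i-1}}p_{s_{i-1}}$, which completes the induction.

\smallskip
\noindent\emph{Signs.} Since $p_\emptyset=0$, we have $a_1=\pi_0>0$. If $a_1,\dots,a_{i-1}\ge0$, then $p_{s_{i-1}}\ge0$, so $a_i\ge a_{i-1}$ by \eqref{eq:incr}. Thus $0<a_1\le\dots\le a_q$ and $0=p_{s_0}\le\dots\le p_{s_q}$. As $0<\rho_u\le1$, \eqref{eq:off} shows that $p_u$ is nonnegative and nonincreasing along each branch that leaves the path. Therefore $0\le p_u\le p_s$ for all $u$. It follows that all $\alpha_t$ are nonnegative and $a_q\le1$. Also by \eqref{eq:off}, $p$ vanishes outside $\Xi(s_1)$, so $\sum_t\alpha_t=1-a_1$. This proves (a) and (b).

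\smallskip
\noindent\emph{Level sets.} Fix $z\in[0,p_s)$ and let $i\ge1$ be the least index with $p_{s_i}>z$. Take as holes the cells of the off-path nodes $u$ with $p_u\le z<p_{u^-}$. By the monotonicity just proved, these nodes descend from $s_i$, and none is an ancestor of another. For the same reason, a leaf has value greater than $z$ exactly when it descends from $s_i$ and lies in no hole. This is the representation in (c).

An off-path node $u$ is a hole for an interval of levels of length $p_{u^-}-p_u=w_u\alpha[u]$. Consequently,
\begin{align*}
\int_0^{p_s}K_z\,dz
&=\sum_{u\not\preceq s}w_u\alpha[u]
=\sum_t\alpha_t\big(\hat k(x_t,x_t)-\hat k(x_t,s)\big)\\
&\le\hat k(s,s)-\alpha\T\hat k_N(s)=\hat\sigma_N^2(s).
\end{align*}
The inequality uses $\sum_t\alpha_t\le1$ and the constant diagonal. \qed

\section{Proof of Theorem~\ref{thm:main}}
For $A\subset\X$ and a sample size $N$, write
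\[
N(A):=|\{t\le N:x_t\in A\}|,\qquad S_d(A):=\sum_{t\le N:\,x_t\in A}v_{t,d}.
\]
We say that $A$ has \emph{type} $(U,K)$ if $A=U\setminus(H_1\cup\dots\cup H_K)$, where $U\in\cC$ and the holes $H_1,\dots,H_K\in\cC$ are pairwise disjoint subsets of $U$. We bound $S_d(A)$ for all such sets and then integrate over the level sets of Theorem~\ref{thm:level}.

A \emph{selection rule} is a sequence $\chi=(\chi_t)_{t\ge1}$ in which $\chi_t\in\{0,1\}$ is a fixed measurable function of $x_1,\dots,x_t$. By Assumption~\ref{asm:data}, the process $\exp\big(\sum_{t\le N}\chi_t(\theta v_{t,d}-\theta^2\sigma_v^2/2)\big)$ is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches $e^\ell$ with probability at most $e^{-\ell}$. Taking $\theta=\pm\sqrt{2\ell/m}/\sigma_v$ gives, for $m,\ell>0$,
\begin{equation}\label{eq:ville}
\P\Big(\exists N:\ \sum_{t\le N}\chi_t\le m\ \text{ and }\ \Big|\sum_{t\le N}\chi_tv_{t,d}\Big|>\sigma_v\sqrt{2m\ell}\Big)\le2e^{-\ell}.
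\end{equation}

A union bound over the holes would add $\log|\cC|$ to $\ell$ for each hole and lose the sharp constant. Far fewer rules are needed if a rule may select the first few samples in a hole before excluding it. For $\tau>0$, let $W_\tau$ consist of the times $t\le N$ with $x_t\in A$, together with the first $\lfloor\tau\rfloor$ times $t\le N$ at which each hole is visited (all such times, if there are fewer).

\begin{lemma}[Few selection rules]\label{lem:count}
Fix $U\in\cC$, an integer $K\ge1$, and $m,\tau>0$. There is a deterministic family of at most
\[
\Big(eD\Big(1+\frac m{K\tau}\Big)\Big)^K
\]
selection rules with the following property. For every input sequence, every $N$, and every $A$ of type $(U,K)$ with $N(A)\le m$, some rule in the family selects exactly $W_\tau$ among the times $1,\dots,N$.
\end{lemma}

\begin{proof}
Let $\tau':=\lfloor\tau\rfloor+1$ and $Z:=\lfloor D(K+m/\tau')\rfloor\ge K$, and fix an order on $\cC$. For each $\Gamma\subset\{1,\dots,Z\}$ with $|\Gamma|\le K$, define a rule as follows. Every member of $\cC$ starts open, with a counter equal to zero. Call $x_t$ \emph{live} if, on arrival, it lies in $U$ and in no closed set. A point that is not live is ignored. For a live point, perform three steps.
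\begin{enumerate}
\item Increase by one the counter of every member of $\cC$ that contains $x_t$.
\item In the fixed order, give each set whose counter has just reached $\tau'$ the next unused ticket from $1,2,\dots$. Close the set if its ticket belongs to $\Gamma$.
\item Select $t$ if $x_t$ still lies in no closed set.
\end{enumerate}
These steps use only $x_1,\dots,x_t$, so they define a selection rule. The number of rules is at most $\sum_{j\le K}\binom Zj\le(eZ/K)^K$, which gives the stated bound because $\tau'>\tau$.

Now fix the inputs, $N$, and $A$ with its holes. Run the procedure up to time $N$ with one modification: a set that receives a ticket is closed exactly when it is one of the holes. The holes are disjoint subsets of $U$. Hence the live points are the points in $A$ and the first $\tau'$ points in each hole. The $\tau'$-th point in a hole closes that hole and is not selected, so the selected times form $W_\tau$.

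There are at most $m+K\tau'$ live points, and each increases at most $D$ counters. Each ticket requires $\tau'$ increases of a counter of its own. Thus at most $Z$ tickets are issued. Let $\Gamma$ be the set of tickets received by holes. By induction on $t$, the rule indexed by $\Gamma$ reproduces the modified run up to time $N$.
\end{proof}

\begin{lemma}[Noise on cells with holes]\label{lem:noise}
With probability at least $1-\delta$, for all $N$, $d$, $K\ge0$, all $U\in\cC$ that meet $\X_0$, and all $A$ of type $(U,K)$,
\[
S_d(A)^2\le2(1+\eta)^3\sigma_v^2\,N(A)\,(L_0+KL_1),
\]
where
\[
L_0:=\log\frac{8nM(3+\log_{1+\eta}N)^2}\delta,\qquad L_1:=\log\frac{64eD}{\eta^2}.
\]
\end{lemma}

\begin{proof}
Put $\zeta:=\eta^2/16$ and $\Lambda:=\log(2eD/\zeta)=L_1-\log2$. Then $\Lambda\ge\log(32e)>\log64$.

\emph{The event.} Fix $d$, $U$, and integers $j,K\ge0$. Set
\[
m:=(1+\eta)^j,\qquad
\delta':=\frac{\delta}{nM(j+1)(j+2)2^{K+1}},\qquad
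\ell:=\log\frac4{\delta'}+K\Lambda.
\]
The numbers $\delta'$ sum to $\delta$ over all $(d,U,j,K)$. For $K\ge1$ and $r=0,1,\dots$, let $\cR_r$ be the family of Lemma~\ref{lem:count} for $\tau_r:=\zeta m4^{-r}/K$. For $K=0$, let $\cR_r$ consist of the single rule $\1(x_t\in U)$. In both cases
\[
\log|\cR_r|\le K(\Lambda+r\log4).
\]
Apply \eqref{eq:ville} to every rule in $\cR_0$ with parameters $(m,\ell)$. The total failure probability is at most $\delta'/2$. For each $r\ge0$, apply \eqref{eq:ville} also to every rule $\chi(1-\chi')$ with $\chi\in\cR_r$ and $\chi'\in\cR_{r+1}$, with parameters $(\zeta m4^{-r},\ell_r)$, where
\[
\ell_r:=\ell+(r+1)\log2+K\Lambda+K(2r+1)\log4.
\]
For a given $r$, the failure probability is at most
\[
2\exp\big(2K\Lambda+K(2r+1)\log4-\ell_r\big)=2^{-r-2}\delta'.
\]
Summing over $r$ and over $(d,U,j,K)$, all these bounds hold together with probability at least $1-\delta$. We work on this event.

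\emph{Chaining.} Let $A$ have type $(U,K)$. We may assume $N(A)\ge1$. Choose the least $j\ge0$ with $m=(1+\eta)^j\ge N(A)$. Then $m\le(1+\eta)N(A)$ and $j\le1+\log_{1+\eta}N$, so $\ell\le L_0+KL_1$.

Let $W^r:=W_{\tau_r}$ if $K\ge1$, and $W^r:=\{t\le N:x_t\in A\}$ if $K=0$. These sets decrease with $r$ and equal $\{t\le N:x_t\in A\}$ for large $r$. They satisfy
\[
|W^0|\le(1+\zeta)m,\qquad|W^r\setminus W^{r+1}|\le\zeta m4^{-r}.
\]
Up to time $N$, each $W^r$ is selected by a rule in $\cR_r$. Hence $W^r\setminus W^{r+1}$ is selected by one of the rules $\chi(1-\chi')$, and its noise sum is at most $\sigma_v2^{-r}\sqrt{2\zeta m\ell_r}$ in absolute value.

For $W^0$ we use the event underlying \eqref{eq:ville}, on which the two supermartingales with $\theta=\pm\sqrt{2\ell/m}/\sigma_v$ stay below $e^\ell$. It has the probability counted above, and we take it as the event required for each rule in $\cR_0$. It gives
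\[
\Big|\sum_{t\in W^0}v_{t,d}\Big|\le\frac{\ell+(1+\zeta)\ell}{|\theta|}=\Big(1+\frac\zeta2\Big)\sigma_v\sqrt{2m\ell}.
\]
Telescoping yields
\[
\frac{|S_d(A)|}{\sigma_v}\le\Big(1+\frac\zeta2\Big)\sqrt{2m\ell}+\sqrt{2\zeta m}\sum_{r\ge0}2^{-r}\sqrt{\ell_r}.
\]
The weights $2^{-r-1}$ form a probability distribution with mean one, and $\ell_r$ is affine in $r$. By Jensen's inequality, the last sum is at most $2\sqrt{\ell_1}$. Since $\ell\ge\log4+K\Lambda$ and $\Lambda>\log64$,
\[
\ell_1=\ell+\log4+K\Lambda+K\log64\le3\ell.
\]
Finally, $1+\zeta/2+2\sqrt{3\zeta}=1+\eta^2/32+\sqrt3\,\eta/2\le1+\eta$. Thus $|S_d(A)|\le(1+\eta)\sigma_v\sqrt{2m\ell}$, and the bounds on $m$ and $\ell$ give the claim.
\end{proof}

We now prove the theorem on the event of Lemma~\ref{lem:noise}, which does not refer to any model. Fix $N$, a model, $d$, and $x\in\X_0$. Write $s=\Psi(x)$, $\hat\sigma=\hat\sigma_N(s)$, and $\alpha_t=\alpha_t(s)$. Then
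\[
\hat\mu_{N,d}(s)-f_d(x)=\sum_t\alpha_tv_{t,d}+\Big(\sum_t\alpha_tf_d(x_t)-f_d(x)\Big).
\]

\noindent\emph{Noise.} Let $A_z:=\{p>z\}$. By Theorem~\ref{thm:level}(a), $\lambda\alpha_t=\int_0^{\hat\sigma^2}\1(x_t\in A_z)\,dz$. Therefore
\[
\sum_t\alpha_tv_{t,d}=\frac1\lambda\int_0^{\hat\sigma^2}S_d(A_z)\,dz,\qquad
\int_0^{\hat\sigma^2}N(A_z)\,dz=\lambda\sum_t\alpha_t\le\lambda.
\]
By Theorem~\ref{thm:level}(c), $A_z$ has type $(U,K_z)$ for some $U\in\cC$ containing $x$. Lemma~\ref{lem:noise}, the Cauchy--Schwarz inequality, and \eqref{eq:holes} give
\begin{align*}
\Big(\sum_t\alpha_tv_{t,d}\Big)^2
&\le\frac{2(1+\eta)^3\sigma_v^2}{\lambda^2}\int_0^{\hat\sigma^2}N(A_z)\,dz\int_0^{\hat\sigma^2}(L_0+K_zL_1)\,dz\\
&\le2(1+\eta)^3(L_0+L_1)\frac{\sigma_v^2\hat\sigma^2}\lambda.
\end{align*}
This is at most $\varepsilon_1(s)^2$ because $512e<1400$.

\smallskip
\noindent\emph{Bias.} By the reproducing property, the second term is at most $b(s)$ in absolute value. For any $x'\in\Xi(s)$, Theorem~\ref{thm:level}(a) gives
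\[
\sum_t\alpha_tk(\cdot,x_t)-k(\cdot,x')=\sum_t\alpha_t\big(k(\cdot,x_t)-k(\cdot,x')\big)-a_1k(\cdot,x').
\]
The coefficients $\alpha_t$ are nonnegative and vanish for $x_t\notin\Xi(s_1)$. For $1\le i\le q$, consider the samples whose longest common prefix with $s$ is $s_i$. Their coefficients sum to $a_{i+1}-a_i$, and each satisfies $B\|k(\cdot,x_t)-k(\cdot,x')\|_{\Hk}\le\omega(s_i)$. Also $B\|k(\cdot,x')\|_{\Hk}\le\omega(\emptyset)$. The triangle inequality gives $b(s)\le\varepsilon_2(s)$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}
The law of $R_N$ in the constructions below does not depend on $\sigma_v$, so let $\sigma_v=1$. Write $v_t$ for the first noise coordinate, which is observed because $f=0$. If level $l$ has weight one and all other levels have weight zero, then $\alpha_t(s)=\1(x_t\in\Xi(s_l))/(N_{s_l}+\lambda)$ and $\hat\sigma_N^2(s)=\lambda/(N_{s_l}+\lambda)$. Thus
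\begin{equation}\label{eq:onehot}
R_N(s)=\frac{|S_1(\Xi(s_l))|}{\sqrt{N_{s_l}+\lambda}}.
\end{equation}

(a) Take $l=q$ and place at least one input in every leaf. As $\lambda\downarrow0$, the values \eqref{eq:onehot} increase to the absolute values of $2^q$ independent standard normal variables. Hence $(1-2Q(\beta))^{2^q}\ge1-\delta$. This implies $2^{q+1}Q(\beta)\le-\log(1-\delta)\le2\delta$. The expansion of $Q^{-1}$ follows from $Q(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$.

(b) Maintain an interval of integers, initially $\{1,\dots,q\}$. At time $t$, let $i$ be the largest element of its lower half and choose $x_t\in\Xi(s_i)\setminus\Xi(s_{i+1})$. Keep the lower half if $v_t>0$, and the upper half otherwise. After $N$ steps a single integer $l$ remains, and $x_t\in\Xi(s_l)$ exactly when $v_t>0$. With this $l$ and $\lambda=1$, \eqref{eq:onehot} is at least $\sum_t\max(v_t,0)/\sqrt{N+1}$. The claim follows from the law of large numbers, since $\E\max(v_t,0)=(2\pi)^{-1/2}>1/3$.

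(c) Place all inputs in $\Xi(s)$ and apply the law of the iterated logarithm to \eqref{eq:onehot}.

(d) Let $q\ge2$ and $\lambda=1$. Give weight one to $s_1$ and to the $m:=2^{q-1}-1$ leaves $u\ne s$ below $s_1$, and weight zero to all other nodes. Visit these $m$ leaves in turn. Sample each once, and once more if its first observation is negative. With $J:=\sum_uN_u/(1+N_u)\le2m/3$, substitution in \eqref{eq:posterior} shows that
\[
\alpha_t(s)=\frac1{(1+J)(1+N_{\Psi(x_t)})},\qquad\hat\sigma_N^2(s)=\frac1{1+J}.
\]
Therefore
\[
R_N(s)=\frac1{\sqrt{1+J}}\Big|\sum_u\frac{S_1(\Xi(u))}{1+N_u}\Big|.
\]
The summands are i.i.d.\ with mean $(\frac12-\frac13)(2\pi)^{-1/2}$. By the law of large numbers, with probability tending to one,
\[
R_N(s)\ge(1-o(1))\frac{\sqrt{3m/2}}{6\sqrt{2\pi}}=(1-o(1))\frac{2^{q/2}}{\sqrt{96\pi}}.
\]
Since $96\pi<400$, the claim follows. \qed

\section{Proof of Corollary~\ref{cor:local}}
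Write $\hat\sigma=\hat\sigma_N(s)$ and $g_i:=G2^{-\kappa i}$, so that $w_i=g_i^2$. The choice of $\lambda$ gives $\varepsilon_1(s)=\hat\sigma$. By Theorem~\ref{thm:level}(b), $a_i\le\min(1,\hat\sigma^2/g_i^2)$ for $1\le i\le q$. Summation by parts yields
\[
\varepsilon_2(s)\le g_q+\sum_{i=1}^qa_i(g_{i-1}-g_i)\le g_q+(2^\kappa-1)\sum_{i=1}^q\min(g_i,\hat\sigma^2/g_i).
\]
Split the last sum according to whether $g_i\le\hat\sigma$. Each part is a geometric sum of size at most $\hat\sigma/(1-2^{-\kappa})$. Hence $\varepsilon_2(s)\le g_q+2^{\kappa+1}\hat\sigma\le g_q+4\hat\sigma$, which is the first inequality.

Now fix $i$ with $N_{s_i}>0$ and take $\gamma_t=\1(x_t\in\Xi(s_i))/N_{s_i}$ in \eqref{eq:variational}. For $x\in\Xi(s)$ and $x_t\in\Xi(s_i)$, we have $\|\hat k(\cdot,x)-\hat k(\cdot,x_t)\|_{\mathcal H_{\hat k}}^2\le2\sum_{l>i}w_l$. By convexity,
\[
\hat\sigma^2\le\frac{2g_i^2}{4^\kappa-1}+\frac{\sigma_v^2\beta_N^2}{N_{s_i}}.
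\]
Taking square roots and using $g_q\le g_i$ gives the second inequality. \qed

\section{Proof of Theorem~\ref{thm:rate}}
The spectral density of $k$ is bounded above and below by multiples of $(1+\|\xi\|^2)^{-\nu-n/2}$. Hence its RKHS on $\R^n$ is the Sobolev space $H^{\nu+n/2}(\R^n)$, with an equivalent norm \citep[Corollary~10.13]{wendland2005}. Restriction to $\X$ does not increase the RKHS norm. Since $\nu<1$, we also have
\begin{equation}\label{eq:matern}
\|k(\cdot,x)-k(\cdot,x')\|_{\Hk}^2\le C\int\frac{\min(1,\|x-x'\|^2\|\xi\|^2)}{\|\xi\|^{2\nu+n}}\,d\xi=C'\|x-x'\|^{2\nu}.
\end{equation}
Because $f(\X)\subset\X$, the density of $x_t$ given $x_1,\dots,x_{t-1}$ lies, on $\X$, between
\[
\underline p:=\min\{1,(2\pi\sigma_v^2)^{-n/2}e^{-n/(2\sigma_v^2)}\}\quad\text{and}\quad\bar p:=1+(2\pi\sigma_v^2)^{-n/2}.
\]

(a) A cell of depth $i$ has volume $2^{-i}$ and diameter at most $2\sqrt n\,2^{-i/n}$. By \eqref{eq:matern}, the hypothesis of Corollary~\ref{cor:local} holds with $\kappa=\nu/n$ and a constant $G$ independent of $q$. Let $i$ be the least integer with $2^{-\kappa i}\le r_N$. For large $N$ we have $1\le i\le q$, and
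\[
m:=N\underline p\,2^{-i}\ge\tfrac12N\underline p\,r_N^{1/\kappa}=\frac{\underline p\log N}{2r_N^2}.
\]
For $|u|=i$, successive conditioning gives $\E e^{-N_u}\le\exp(-(1-e^{-1})m)$. By Markov's inequality, $\P(N_u\le m/2)\le e^{-m/8}$. Thus all cells of depth $i$ contain more than $m/2$ samples, except with probability at most $2Ne^{-m/8}$, which tends to zero uniformly in $f$. Since $\beta_N^2=O(\log N)$, Corollary~\ref{cor:local} then gives $\max_s\varepsilon(s)=O(r_N)$.

(b) Let $\phi$ be smooth and supported in $(0,1)^n$, with $0\le\phi\le1$ and $\max\phi=1$. Put $h:=1/\lceil r_N^{-1/\nu}\rceil$ and divide $\X$ into $h^{-n}$ cubes of side $h$ with lower corners $z_j$. Let $f^0$ be the constant $(1/2,\dots,1/2)$. Obtain $f^j$ by adding $\gamma h^\nu\phi((x-z_j)/h)$ to its first coordinate. A change of variables in the Fourier integral gives
\[
\|\phi(\cdot/h)\|_{H^{\nu+n/2}}\le h^{-\nu}\|\phi\|_{H^{\nu+n/2}}.
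\]
Hence all $f^j$ belong to $\mathbb F$ when $\gamma>0$ is a sufficiently small constant.

The conditional law of $x_{t+1}$ given the data up to time $t$ does not depend on $f$. By the chain rule for relative entropy,
\[
\mathrm{KL}(\P_{f^j}\|\P_{f^0})=\sum_{t=1}^N\frac{\E_{f^j}\|f^j(x_t)-f^0(x_t)\|^2}{2\sigma_v^2}
\le\frac{N\bar p\,\gamma^2h^{2\nu+n}}{2\sigma_v^2}\le\frac{\bar p\,\gamma^2\log N}{2\sigma_v^2}.
\]
By Fano's inequality, any procedure for identifying $j\in\{1,\dots,h^{-n}\}$ has average error probability at least
\[
1-\frac{\max_j\mathrm{KL}(\P_{f^j}\|\P_{f^0})+\log2}{\log h^{-n}}.
\]
Since $\log h^{-n}\sim\frac n{2\nu+n}\log N$, this is at least $1/2$ for small $\gamma$ and large $N$. The functions $f_1^j$ are at mutual uniform distance $\gamma h^\nu\ge\gamma r_N/2$. An estimate with error below $\gamma r_N/4$ therefore identifies $j$, and we may take $C_2=\gamma/4$. \qed

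\section{Proof of Theorem~\ref{thm:sat}}
Fix data in the event of Theorem~\ref{thm:main}, a nonabsorbing leaf $s$, and $x\in\Xi(s)$. Since $f(x)\in E(s)$, the law of $\Psi(\xi_1)$ given $\xi_0=x$ belongs to $\Delta(s)$.

Integrating the pointwise minimum of the Gaussian densities with means in $E(s)$ gives
\[
\sum_{s'}\underline{\mathbf t}(s'|s)\ge\big(2Q(\varepsilon(s)/\sigma_v)\big)^n\ge1-\frac{n\varepsilon(s)}{\sigma_v}.
\]
Every member of $\Delta(s)$ dominates $\underline{\mathbf t}(\cdot|s)$. Hence the expectations of a $[0,1]$-valued function under two members differ by at most $n\varepsilon(s)/\sigma_v$. Comparing the true law with a maximizer, we obtain
\[
0\le V_{\max}(\Psi(x))-\E_xV_{\max}(\Psi(\xi_1))\le\frac{n\varepsilon(\Psi(x))}{\sigma_v}.
\]
Apply this at $\xi_0,\xi_1,\dots$ up to time $\min(T,t)$, sum, and let $t\to\infty$. The time $T$ is almost surely finite, and $V_{\max}(\Psi(\xi_T))=\1(\xi_T\in\target)$. Bounded and monotone convergence give
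\[
0\le V_{\max}(\Psi(x))-P_\target(x)\le\frac n{\sigma_v}\,\E_x\sum_{t=0}^{T-1}\varepsilon(\Psi(\xi_t)).
\]
The same argument with a minimizer gives the same two bounds for $P_\target(x)-V_{\min}(\Psi(x))$. Adding them proves the claim. For $x\in\target$, all three quantities equal one. \qed

\end{document}
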